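\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{subsection}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf RECURRENCE OF THE TRUE GRAPH ALONG\\[2pt]
THE GRAPHICAL LASSO PATH}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:} In penalized likelihood estimation of a Gaussian
graphical model, a selector such as BIC succeeds when it lands in the set of
tuning parameters that give the true graph. We ask how many intervals this set
can consist of. For the graphical LASSO on $p$ variables, the maximum is exactly
$1+\binom{p-1}{2}$ over forests, and it is $2^{\Theta(pk)}$ over graphs of
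treewidth at most $k$ whenever $3\le k<p$. The worst-case number of knots of the
path is $2^{\Theta(p^2)}$. In regression, the LASSO never returns to a sign
pattern that it has left. We show that the graphical LASSO can return to the
true graph, with all signs correct, exponentially often. This happens with
probability tending to one in a well-conditioned model of degree six, and it
cannot happen for decomposable graphs. If the model is fixed and the search
region shrinks to zero, the set is an interval with probability tending to one.

\medskip\noindent{\it Key words and phrases:} BIC; Decomposable graph; Gaussian
graphical model; Matrix completion; Solution path; Treewidth; Tuning parameter
\end{quotation}

\section{Introduction}

A Gaussian graphical model describes a $p$-dimensional normal vector with
covariance matrix $\Sigma$ through the zeros of $C_0=\Sigma^{-1}$. The true
graph $G_T$ joins $i$ and $j$ when the $(i,j)$ entry of $C_0$ is nonzero. A
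missing edge means that the two variables are independent given the others
(Dempster, 1972; Lauritzen, 1996).

Yuan and Lin (2007) estimated the graph and the matrix together by adding a
LASSO penalty to the negative loglikelihood, and Friedman, Hastie and Tibshirani
(2008) gave the graphical LASSO algorithm for this problem. Fan, Feng and Wu
(2009) used the adaptive LASSO and SCAD penalties instead. Each method yields a
path of graphs indexed by a tuning parameter $\lambda$. Following Wang, Li and
Tsai (2007), Gao, Pu, Wu and Xu (2009) divided the values of $\lambda$ into sets
$\Omega_+$, $\Omega_0$ and $\Omega_-$, on which the fitted graph strictly
contains $G_T$, equals $G_T$, or misses a true edge. They studied when the
minimizer of the Bayesian information criterion (BIC) over a shrinking region
$[0,\lambda_{\max}]$ lies in $\Omega_0$. Foygel and Drton (2010) and Gao, Pu, Wu
and Xu (2012) modified the criterion for growing $p$. Ravikumar, Wainwright,
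Raskutti and Yu (2011) gave conditions under which $\Omega_0$ is nonempty with
high probability for the LASSO. These results locate a point of $\Omega_0$, but
they do not describe the set. One is tempted to picture
$\Omega_+,\Omega_0,\Omega_-$ as three consecutive intervals.

The closest earlier work concerns regression. For a nonsingular design, the
optimality conditions for a given sign pattern are linear in the coefficients
and in $\lambda$, so each pattern occupies a single interval. Starting from this
fact, Mairal and Yu (2012) showed that a LASSO path with $p$ predictors has at
most $(3^p+1)/2$ segments, and that the bound is attained. Less is known about
the graphical LASSO, whose path is not piecewise linear. Mazumder and Hastie
(2012) proved that the connected components of the fitted graph are nested in
$\lambda$, although the edge sets need not be. Fattahi and Sojoudi (2019)
obtained closed-form solutions in acyclic cases. Placing the example of Mairal
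and Yu in one column of the matrix gives $2^{\Theta(p)}$ segments. This is far
fewer than the number of graphs, and no two of these segments have the same
signs.

In this article, we ask how many intervals $\Omega_0$ can have. To our knowledge
the question has not been considered. We determine the maximum exactly for
forests, and up to a constant in the exponent for every treewidth $k\ge3$. We
also show that the one-interval property of sign patterns fails badly: a single
false edge can enter and leave the fitted graph exponentially many times while
every other entry keeps its correct sign. Our constructions adapt two familiar
devices. One is repeated squaring, as in Khachiyan's example in semidefinite
programming (see Pataki and Touzov, 2024). The other is repeated folding, as in
Mairal and Yu (2012) and Telgarsky (2016).

Section 2.1 expresses $\Omega_0$ through matrix completion, and Section 2.2
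gives upper bounds. Section 2.3 constructs the returns with correct signs,
Section 2.4 determines the worst case, and Section 2.5 treats a shrinking search
region. Section 3 works out two examples exactly.

\setcounter{section}{2}
\subsection{Penalized Likelihood and Matrix Completion}

Let $S$ be the sample covariance matrix of $n$ independent normal observations.
In deterministic statements, $S$ is any positive semidefinite matrix with
positive diagonal. For $\lambda>0$, let $\hat C_\lambda$ minimize
\[
-\log|C|+\tr(CS)+\lambda\sum_{i\ne j}w_{ij}|c_{ij}|
\]
over positive definite $C$. The weights $w_{ij}=w_{ji}\in(0,\infty)$ do not
depend on $\lambda$. The LASSO has $w_{ij}=1$, and the adaptive LASSO has
$w_{ij}=|\tilde c_{ij}|^{-\gamma}$ for some $\gamma>0$ and an initial estimate
$\tilde C$ without zero entries. The objective is strictly convex with locally
uniformly compact level sets, so the minimizer is unique and continuous in
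$(S,\lambda)$. With $W=\hat C_\lambda^{-1}$, it is characterized by
\begin{equation}\label{kkt}
W_{ii}=S_{ii},\qquad W_{ij}=S_{ij}+\lambda w_{ij}\Gamma_{ij}\quad(i\ne j),
\end{equation}
where $|\Gamma_{ij}|\le1$, and $\Gamma_{ij}=\sign\hat c_{ij}$ if
$\hat c_{ij}\ne0$. We put $\Gamma_{ii}=0$. Call an entry \emph{strict} if
$\hat c_{ij}\neq0$ or $|\Gamma_{ij}|<1$, and call a solution strict if all its
entries are. By continuity, a strict entry stays strict and keeps its sign in
$\{-1,0,1\}$ under small changes of $(S,\lambda)$.

For a pattern $\sigma=(\sigma_{ij})_{i<j}$ with values in $\{-1,0,1\}$, let
$\Omega(\sigma)$ be the set of $\lambda>0$ at which $\hat C_\lambda$ has
off-diagonal signs $\sigma$. Let $\Omega_0$ be the set of $\lambda>0$ at which
its graph is $G_T$. Write $\nu(A)$ for the number of connected components of
$A\subseteq\mathbb R$, and note that $\nu(A\cap B)\le\nu(A)+\nu(B)$. Signs
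cannot change within a component of $\Omega_0$, so
\begin{equation}\label{sum}
\nu(\Omega_0)=\sum_{\sigma\text{ with graph }G_T}\nu(\Omega(\sigma)).
\end{equation}

We use two classical facts about a symmetric matrix specified only on the
diagonal and on the edges of a graph $G$ (Grone, Johnson, S\'a and Wolkowicz,
1984; Lauritzen, 1996, Chapter 5). First, if it has a positive definite
completion, then it has a unique one of largest determinant. This is the only
positive definite completion whose inverse vanishes on the non-edges, and we
call it \emph{the completion}. It is analytic in the specified entries by the
implicit function theorem, because $\log\det$ has a negative definite Hessian.
Second, if $G$ is decomposable, the completion $W$ exists exactly when all
clique blocks are positive definite, and then
\begin{equation}\label{dec}
\log|W|=\sum_K\log|W_K|-\sum_L\log|W_L|,\qquad
W^{-1}=\sum_K[W_K^{-1}]-\sum_L[W_L^{-1}].
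\end{equation}
Here $K$ runs over the maximal cliques, $L$ runs over the separators with
multiplicity, and brackets denote padding by zeros.

Let $W^\sigma(\lambda)$ be the completion of the diagonal $S_{ii}$ and the
entries $S_{ij}+\lambda w_{ij}\sigma_{ij}$ with $\sigma_{ij}\ne0$. Then
(\ref{kkt}) can be restated as follows.

\begin{lem}\label{char}
We have $\lambda\in\Omega(\sigma)$ if and only if $W^\sigma(\lambda)$ exists,
its inverse has the signs $\sigma$ on the edges, and
$|W^\sigma_{ij}(\lambda)-S_{ij}|\le\lambda w_{ij}$ on every non-edge. In that
case $\hat C_\lambda=W^\sigma(\lambda)^{-1}$.
\end{lem}

\subsection{Upper Bounds on the Number of Intervals}

The bounds in this section hold for all weights, so they cover both the LASSO
and the adaptive LASSO. We begin with forests.

\begin{lem}\label{forest}
If $G_T$ is a forest, then $\nu(\Omega_0)\le1+\binom{p-1}2$.
\end{lem}

\begin{proof}
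By (\ref{dec}), the completion and its inverse have opposite signs on each edge
$e$. The sign condition in Lemma \ref{char} therefore forces
$\sigma_e=-\sign S_e$ and $\lambda w_e<|S_e|$. So only one pattern contributes
to (\ref{sum}), and the existence and sign conditions define an interval $I$.

If $i$ and $j$ lie in different trees, then $W^\sigma_{ij}=0$, and their
condition defines an interval. If they are nonadjacent vertices of one tree,
then on $I$
\[
W^\sigma_{ij}(\lambda)=\pm f(\lambda),\qquad
f(\lambda)=\prod_e(|S_e|-\lambda w_e)\Big/\prod_l S_{ll},
\]
where $e$ and $l$ run over the edges and interior vertices of the path from $i$
to $j$. A product of positive decreasing affine functions is convex. Hence, with
$s=\pm S_{ij}$, both $\{f-s-\lambda w_{ij}\le0\}$ and
$\{f-s+\lambda w_{ij}<0\}$ are intervals. The condition for $(i,j)$ keeps the
first and removes the second. Thus $\Omega_0$ is an interval from which at most
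$\binom{p-1}2$ intervals have been removed.
\end{proof}

A graph has \emph{treewidth} at most $k$ if it is contained in a decomposable
graph $G^+$ whose cliques have at most $k+1$ vertices. Number the vertices so
that the set $\pi(j)$ of $G^+$-neighbors preceding $j$ is complete. The positive
definite matrices vanishing on the non-edges of $G^+$ are exactly the inverse
covariance matrices of the recursions
$X_j=\sum_{h\in\pi(j)}b_{jh}X_h+Z_j/d_j$, with independent standard normal $Z_j$
and $d_j\ne0$. That is,
\begin{equation}\label{chol}
C=\sum_j d_j^2(e_j-b_j)(e_j-b_j)',
\end{equation}
where $e_j$ is a coordinate vector and $b_j$ is supported on $\pi(j)$. By
induction on $j$, the entries of $W=C^{-1}$ on the diagonal and on $G^+$ are the
unique solution of
\begin{equation}\label{rec}
W_{jl}=\sum_{h\in\pi(j)}b_{jh}W_{hl}\quad(l\in\pi(j)),\qquad
d_j^2\Big(W_{jj}-\sum_{h\in\pi(j)}b_{jh}W_{hj}\Big)=1.
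\end{equation}
The first identity also holds for every $l<j$.

\begin{lem}\label{chordal}
If the graph of $\sigma$ is decomposable with cliques of size at most $k+1$,
$k\ge1$, then $\nu(\Omega(\sigma))=O(p^3k)$, with an absolute constant.
\end{lem}

\begin{proof}
Take $G^+$ to be the graph itself. The clique blocks are affine in $\lambda$, so
$W=W^\sigma(\lambda)$ exists on an interval. There $D_j=|W_{\pi(j)}|$ and
$D_j^+=|W_{\pi(j)\cup\{j\}}|$ are positive polynomials of degree at most $k+1$.
By (\ref{rec}) and Cramer's rule, $D_jb_j$ is polynomial of degree at most $k$,
and $d_j^2=D_j/D_j^+$. By (\ref{chol}), $W^{-1}\prod_jD_jD_j^+$ has polynomial
entries of degree $O(pk)$. The first identity in (\ref{rec}) shows by induction
that the leading $j\times j$ block of $W$, multiplied by $D_1\cdots D_j$, has
polynomial entries of degree at most $jk$. So Lemma \ref{char} imposes at most
$p^2$ polynomial inequalities of degree $O(pk)$ on $\lambda$.
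\end{proof}

For other graphs the completion is algebraic but need not be rational. We use
the theorem of Milnor (1964) that the common zero set in $\mathbb R^r$ of
polynomials of degree at most $d$ has at most $d(2d-1)^{r-1}$ connected
components.

\begin{lem}\label{upper}
If $G_T$ has treewidth at most $k$, $k\ge1$, then $\nu(\Omega_0)\le2^{K_0pk}$
for an absolute constant $K_0$.
\end{lem}

\begin{proof}
Fix $\sigma$ with graph $G_T$. Take as unknowns $\lambda$, the $d_j$, and the
$b_{jl}$ and $W_{jl}$ with $l\in\pi(j)$. Put $W_{jj}=S_{jj}$ and define $C$ by
(\ref{chol}). Impose (\ref{rec}), the equations
$W_{jl}=S_{jl}+\lambda w_{jl}\sigma_{jl}$ on the edges of $G_T$, and $c_{jl}=0$
on the other edges of $G^+$. For given $\lambda$, this system is solvable
exactly when $W^\sigma(\lambda)$ exists, and then $C=W^\sigma(\lambda)^{-1}$.

We add the inequalities of Lemma \ref{char} one at a time. For an edge, add an
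unknown $u$ and the equation $\sigma_{ij}c_{ij}u^2=1$. For one side of a
non-edge condition, add unknowns $u$ and $x\in\mathbb R^p$ with $Cx=e_j$ and
$\lambda w_{ij}\pm(x_i-S_{ij})=u^2$. Each resulting system has degree at most six
and at most $2pk+2p+2$ unknowns. Projection on the $\lambda$ axis does not
increase the number of components. Intersecting at most $p^2$ such projections
with $(0,\infty)$ gives
\[
\nu(\Omega(\sigma))\le6p^2\,11^{2pk+2p+1}.
\]
Finally, $G_T$ has at most $pk$ edges, so (\ref{sum}) has at most $2^{pk}$
terms.
\end{proof}

\subsection{Recurrence with the Correct Signs}

In this section and the next, the penalty is the LASSO. We first show that the
polynomial bound of Lemma \ref{chordal} fails without decomposability.

Fix $m\ge1$. Arrange $4m+4$ vertices in \emph{cells}
$P_0,\dots,P_{m+1},Q_1,\dots,Q_m$ of two vertices each. Connect the cells into a
tree by the \emph{links} $P_{j-1}\to P_j$ $(1\le j\le m+1)$ and $Q_j\to P_j$
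$(1\le j\le m)$. The graph $G$ has all four edges between any two linked cells,
and one further edge inside $P_0$. Its maximum degree is six. Adding an edge
inside every other cell gives a decomposable graph $G^+$. The cliques of $G^+$
correspond to the links, and its separators are $P_1,\dots,P_m$, each counted
twice. Thus $G$ has treewidth at most three.

We specify a matrix on $G$ with parameters $t$, $x_0$ and
$\theta=(\theta_1,\dots,\theta_m)$, all near zero. Put
\[
Z(\alpha,\beta)=\begin{pmatrix}\alpha&\alpha\\ \beta&-\beta\end{pmatrix},
\qquad a=0.1-t,\qquad b=0.05-t.
\]
The diagonal entries are one, and the entry inside $P_0$ is $x_0$. With rows
indexed by the tail of the link, the remaining blocks are
\begin{align*}
&Z(a,b)\ \text{ on }P_{j-1}\to P_j,\qquad
Z(b,a+\theta_j)\ \text{ on }Q_j\to P_j\qquad(1\le j\le m),\\
&Z(0.6-t,\,0.1-t)\ \text{ on the last link }P_m\to P_{m+1}.
\end{align*}
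Consider a link with block $Z(\alpha,\beta)$, entry $x$ inside its tail and
entry $y$ inside its head. Replacing the two head variables by their sum and
difference, divided by $\sqrt2$, turns the clique block into
\begin{equation}\label{rot}
\begin{pmatrix}1&x&\sqrt2\alpha&0\\ x&1&0&\sqrt2\beta\\
\sqrt2\alpha&0&1+y&0\\ 0&\sqrt2\beta&0&1-y\end{pmatrix}.
\end{equation}
Its determinant is
\[
\Delta=(1+y-2\alpha^2)(1-y-2\beta^2)-x^2(1-y^2).
\]
The construction rests on the fact that $\Delta$ is even in $x$ for all
$\alpha$ and $\beta$, so that shrinking the edges does not disturb the symmetry.
Write
\[
\psi(\alpha,\beta,x)=\frac{\partial\log\Delta}{\partial y}\Big|_{y=0}
=\frac{2(\alpha^2-\beta^2)}{(1-2\alpha^2)(1-2\beta^2)-x^2}.
\]
Near $(0.1,0.05,0)$ this function is strictly increasing in $\alpha$ and in
$x^2$.

\begin{lem}\label{rule}
For $(t,x_0,\theta)$ near zero the completion $W$ exists. Its entry inside each
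$Q_j$ is zero, and its entries $x_j$ inside $P_j$ satisfy
\begin{align}
\sign x_j&=\sign\{\psi(a,b,x_{j-1})-\psi(a+\theta_j,b,0)\}\qquad(1\le j\le m),
\label{signrule}\\
x_{m+1}&=(0.35-t)/(1-x_m^2).\label{read}
\end{align}
\end{lem}

\begin{proof}
Maximize $\log|W|$ first over the entries outside $G^+$. By (\ref{dec}), what
remains is the function
\[
F=\sum_{\rm links}\log\Delta-2\sum_{j=1}^m\log(1-x_j^2)
\]
of the entries inside the cells, defined where all blocks (\ref{rot}) are
positive definite. It is strictly concave, being a partial maximum of a strictly
concave function.

The function $F$ is even in the entry inside $Q_j$, so that entry is zero at the
maximum. Only the last link involves $x_{m+1}$. There
$\partial\Delta/\partial y=0$ reads $y(1-x^2)=\alpha^2-\beta^2=0.35-t$, which is
(\ref{read}). For $1\le j\le m$, every term of $F$ is even in $x_j$ except those
of the two links with head $P_j$. So the derivative of $F$ in $x_j$ at $x_j=0$
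is the expression in braces in (\ref{signrule}).

When $(t,x_0,\theta)=0$, the point with $x_{m+1}=0.35$ and zero in all other
cells lies in the domain of $F$ and is stationary. It is therefore the
maximizer. For nearby parameters the maximizer is near this point, and it stays
in the domain when $x_j$ is replaced by zero. Strict concavity in $x_j$ now
gives (\ref{signrule}).
\end{proof}

Next we check the conditions of Lemma \ref{char} that are meant to hold
throughout. A dot denotes the derivative $\partial/\partial t-\partial/\partial x_0$.

\begin{lem}\label{slack}
On a neighborhood of $(t,x_0,\theta)=0$ the following hold.
\begin{enumerate}
\item[(i)] The signs of $W^{-1}$ on every link are $-Z(1,1)$, and its sign inside
$P_0$ is $-\sign x_0$.
\item[(ii)] $|\dot W_{ij}|<1$ on every non-edge except the one inside $P_{m+1}$,
and $\dot x_{m+1}<1$.
\item[(iii)] The eigenvalues of $W^{-1}$ lie in $(0.1,4)$.
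\end{enumerate}
\end{lem}

\begin{proof}
Each edge of $G$ lies in one clique of $G^+$ and in no separator. By
(\ref{dec}), its entry in $W^{-1}$ is its entry in the inverse of that clique
block. Inside $P_0$ this is $-x_0(1-x_1^2)/\Delta$. By continuity, it suffices
to verify the other claims at the origin.

(i) With $x=0$, the matrix (\ref{rot}) splits into two $2\times2$ blocks with
positive off-diagonal entries. Inverting them and undoing the rotation gives a
link block $-Z(\alpha_1,\beta_1)$ with $\alpha_1,\beta_1>0$.

(ii) If $x_0=0$ and $\theta=0$, then (\ref{signrule}) gives $x_1=\dots=x_m=0$ for
all small $t$. Also $F$, and hence its maximizer, is even in $x_0$. So at the
origin $\dot x_j=0$ for $1\le j\le m$, and $\dot x_{m+1}=-1$. The entries inside
the $Q_j$ vanish identically.

Take two cells at distance $\ell\ge2$ in the tree. By the Markov property, their
block in $W$ is the product of the $\ell$ link blocks on the path between them,
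transposed where necessary, with the inverse blocks of the interior cells
inserted. At the origin these inserted factors equal $I$ and have derivative
zero. Each link block has derivative $-Z(1,1)$, of spectral norm $\sqrt2$. The
last link block has norm $0.6\sqrt2$, and the others have norm $0.1\sqrt2$. For
$\ell\ge3$, the derivative of the product thus has norm at most
$\ell\,2^{\ell/2}10^{2-\ell}<0.85$. For $\ell=2$ without the last link, it has
norm at most $0.4$. For $\ell=2$ with the last link, it equals
\[
-Z(1,1)Z(0.6,0.1)-Z(\alpha,\beta)Z(1,1)
=-\begin{pmatrix}0.7+2\alpha&0.5\\0.5&0.7+2\beta\end{pmatrix},
\]
where $\{\alpha,\beta\}=\{0.1,0.05\}$. All these entries are at most $0.9$ in
absolute value.

(iii) The separator blocks equal $I$, so $W^{-1}=I+\sum_K[W_K^{-1}-I_K]$. By
(\ref{rot}), the block $W_K$ of the last link has eigenvalues in $[0.3,2.05]$.
Hence $I$ plus its term has eigenvalues in $[0.48,3.34]$. Every other $W_K$ has
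eigenvalues within $0.1\sqrt2$ of one, so its term has eigenvalues in
$[-0.124,0.165]$. Each vertex lies in at most three cliques, so the sum of these
terms has eigenvalues in $[-0.372,0.495]$. Adding the two ranges proves (iii).
\end{proof}

Fix a small $t_0>0$ and set $x_0=t_0-t$ for $0\le t\le t_0$. The rule
(\ref{signrule}) doubles the number of sign changes from each cell to the next.

\begin{lem}\label{osc}
There are arbitrarily small $\theta_1,\dots,\theta_m>0$ for which $x_m(t)$ takes
nonzero values of alternating signs at $2^{m-1}+1$ increasing points of
$[0,t_0)$.
\end{lem}

\begin{proof}
We choose the $\theta_j$ in turn, keeping the later ones at zero. When
$\theta=0$, (\ref{signrule}) gives $x_1(0)>0$. A small $\theta_1>0$ preserves
this and makes $x_1(t_0)<0$, so $x_1$ is also negative at some $t<t_0$.

Suppose that $x_j$ alternates at $2^{j-1}+1$ points and that $\theta_{j+1}=0$.
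By (\ref{signrule}), $x_{j+1}>0$ at all these points. By continuity, both
properties survive a small increase of $\theta_{j+1}$. After this increase,
$x_j$ still has a zero between any two consecutive points, and at such a zero
(\ref{signrule}) gives $x_{j+1}<0$. So $x_{j+1}$ alternates at $2^j+1$ points.
\end{proof}

Combining the three lemmas gives our first main result.

\begin{thm}\label{signed}
For every $p\ge8$ there is a $p\times p$ correlation matrix $\Sigma$ such that
$\Sigma^{-1}$ has eigenvalues in $(0.1,4)$, its graph $G_T$ has maximum degree
six and treewidth at most three, and the following holds. There are a compact
interval $J\subset(0,\infty)$ and a non-edge $f$ such that, for all $S$ in a
neighborhood of $\Sigma$,
\begin{enumerate}
\item[(i)] $\hat C_\lambda$ and $\Sigma^{-1}$ have the same signs at every pair
other than $f$, for all $\lambda\in J$;
\item[(ii)] $\nu(\Omega_0\cap J)\ge2^{\lfloor p/4\rfloor-2}$.
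\end{enumerate}
In particular, (i) and (ii) hold with probability tending to one as
$n\to\infty$.
\end{thm}

\begin{proof}
Take $m=\lfloor p/4\rfloor-1$ and $r=2^{m-1}$. Any leftover vertices are
isolated; their off-diagonal entries in $W$ vanish and meet their conditions
strictly. Choose $\theta$ by Lemma \ref{osc}, small enough for Lemmas
\ref{rule} and \ref{slack} to apply on $[0,t_0]$. Write $W(t)$ for the
completion, and let $s_0<\dots<s_r$ be the points of alternation. Let $f$ be the
pair inside $P_{m+1}$, and let $\sigma$ be the pattern of Lemma \ref{slack}(i)
with $x_0>0$.

On each edge the derivative of $W(t)$ equals $\sigma_{ij}$. Therefore, if
$S=W(t_*)$, then
\[
W^\sigma(\lambda)=W(t_*+\lambda)\qquad(0<\lambda<t_0-t_*).
\]
By Lemma \ref{slack}, every condition of Lemma \ref{char} holds strictly, except
possibly $x_{m+1}(t_*+\lambda)-x_{m+1}(t_*)\ge-\lambda$. By (\ref{read}), this
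condition is
\begin{equation}\label{last}
g(t_*+\lambda)\ge g(t_*),\qquad\text{where}\quad
g(t)=(0.35-t)\frac{x_m(t)^2}{1-x_m(t)^2}\ge0.
\end{equation}

Let $\tau$ be the last zero of $x_m$ before $s_1$. For $t_*=\tau$, (\ref{last})
always holds. So the estimate has pattern $\sigma$ on $(0,t_0-\tau)$, and all
entries other than $f$ are strict. Choose a compact interval
$J\subset(0,t_0-\tau)$ with $s_1-\tau$ and $s_r-\tau$ in its interior. By
compactness, these entries keep their signs on $J$ for all $S$ in an open
neighborhood $\mathcal U$ of $W(\tau)$.

Now take $t_*>\tau$ so close to $\tau$ that $W(t_*)\in\mathcal U$, and that
$s_i-t_*\in J$ and $0<g(t_*)<g(s_i)$ for $1\le i\le r$. Put $\Sigma=W(t_*)$. Its
inverse has pattern $\sigma$, so $G_T=G$ and (i) holds. Let $S=\Sigma$. At each
of the $r$ values $\lambda=s_i-t_*$, (\ref{last}) holds strictly, so the
estimate is strict with pattern $\sigma$. Between any two of them there is a
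$\lambda$ with $x_m(t_*+\lambda)=0$. There (\ref{last}) fails, so by (i) the
entry $f$ is nonzero. These finitely many properties persist for $S$ near
$\Sigma$, which proves (ii).
\end{proof}

On $J$ the path thus alternates between $\Omega_0$ and $\Omega_+$. It has
exponentially many knots there, although it visits only two graphs.

\subsection{The Worst Case for a Given Treewidth}

To match Lemma \ref{upper}, we make one path run through all sign patterns on a
rectangular block of entries. We work first with the regression problem
\begin{equation}\label{reg}
\min_U\ \tfrac12\tr(U'HUN)-\tr(Y'U)+\mu\sum_{i,j}|U_{ij}|,
\end{equation}
where $H$ and $N$ are positive definite and $U$ and $Y$ are rectangular. Its
unique solution is continuous in $(H,N,Y,\mu)$. It is characterized by the
\emph{residual} $R=Y-HUN$: we must have $|R_{ij}|\le\mu$, with
$R_{ij}=\mu\sign U_{ij}$ when $U_{ij}\ne0$. The solution is strict if
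$|R_{ij}|<\mu$ whenever $U_{ij}=0$.

A \emph{step} with input $y$ is the problem (\ref{reg}) with one column $Y=y$,
$N=1$ and $\mu=1$. Given $H$, a matrix $\tilde Y=(y_1,\dots,y_L)$ and a strictly
lower triangular matrix $A=(a_{jl})$, a \emph{cascade} is a sequence of $L$
steps. The $j$th has input $y_j+\sum_{l<j}a_{jl}R_l$, solution $v_j$ and
residual $R_j$. Every cascade is a limit of single problems.

\begin{lem}\label{cascade}
Let $D=\diag(\eps,\dots,\eps^L)$, $N^{-1}=(I-A')D(I-A)$,
$Y=\tilde Y(I-A')^{-1}$ and $\mu=1$. As $\eps\downarrow0$, the columns of the
solution $U^\eps$ and residual $R^\eps$ of (\ref{reg}) satisfy
$(\eps^{-j}U^\eps_j,R^\eps_j)\to(v_j,R_j)$. This remains true if $\tilde Y$ is
replaced by matrices converging to $\tilde Y$.
\end{lem}

\begin{proof}
We have $HU^\eps=(Y-R^\eps)N^{-1}=(\tilde Y-R^\eps+R^\eps A')D(I-A)$. Since
$R^\eps$ is bounded, the $j$th column gives
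\[
H\eps^{-j}U^\eps_j=y_j+\sum_{l<j}a_{jl}R^\eps_l-R^\eps_j+O(\eps).
\]
So $\eps^{-j}U_j^\eps$ is bounded, and every limit point satisfies the
optimality conditions of the cascade. These have a unique solution.
\end{proof}

In particular, if all steps are strict, then for small $\eps$ the solution
$U^\eps$ is strict and has the same signs. We use the lemma twice, once for the
rows and once for the columns.

\begin{lem}\label{line}
For $m,q\ge1$ there are positive definite matrices $H$ of order $m+2$ and $N$ of
order $4q$, with $(N^{-1})_{jl}=0$ for $|j-l|>4$, a line
$Y(z)=Y(0)+z\,h\,e_1'N$, and a set $B$ of $mq$ positions, with the following
property. For each $s\in\{-1,0,1\}^B$ there is $z_s\in(-3,3)$ such that the
solution of (\ref{reg}) with $Y=Y(z_s)$ and $\mu=1$ is strict, has signs $s$ on
$B$, and has signs independent of $s$ elsewhere.
\end{lem}

\begin{proof}
Let $\clip(z)=\max\{-1,\min(z,1)\}$ and $T(z)=6\clip(z)-3z$. The map $T$ sends
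each of $(-3,-1)$, $(-1,1)$ and $(1,3)$ onto $(-3,3)$. Label these intervals
$-1,0,1$. For every word $s\in\{-1,0,1\}^{mq}$ there is then a point $z_s$ whose
iterates $z_s,Tz_s,\dots,T^{mq-1}z_s$ lie in the intervals prescribed by $s$.

A scalar step with $H=1$ and input $z$ in one of these intervals is strict. Its
residual is $\clip(z)$, and the sign of its solution is the label. Moreover,
\begin{equation}\label{iter}
T^j(z)=(-3)^jz+6\sum_{l=1}^j(-3)^{j-l}R_l,\qquad R_l=\clip(T^{l-1}z).
\end{equation}
So the steps with inputs $z,Tz,\dots,T^{m-1}z$ form a cascade, with $\tilde Y$
linear in $z$. After transposition, Lemma \ref{cascade} approximates it by a
single step with an $m\times m$ matrix $M$ and input $zd$, for a vector $d$. Let
$u(z)$ be the solution of that step. In (\ref{iter}) with $j=m$, replace the
$R_l$ by the coordinates of the residual $zd-Mu(z)$. This gives a map of the
form
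\[
\tilde T(z)=c_0z-c'u(z).
\]
By Lemma \ref{cascade} and induction on $j$, $\tilde T^jz_s\to T^{mj}z_s$ as
$\eps\to0$. Fix $\eps$ so small that, for all $s$ and $1\le j\le q$, the point
$z_{s,j}=\tilde T^{j-1}z_s$ lies in $(-3,3)$ and $u(z_{s,j})$ is strict, with
signs given by the $j$th block of $m$ letters of $s$.

Two further coordinates will carry $z$ from one column to the next. Let
\[
H=\begin{pmatrix}M&\eta d&\eta c\\ \eta d'&\eta/4&\eta/8\\
\eta c'&\eta/8&\eta/4\end{pmatrix},
\]
which is positive definite for small $\eta>0$. Let $e$ and $\bar e$ be the last
two coordinate vectors, in this order, and put $h_0=He/\eta=(d',1/4,1/8)'$. For
$z=z_{s,j}$ and $\eta$ small, the step with input $zh_0$ has the strict solution
$(u(z)',0,0)'$. Indeed, its last two residuals are $z/4-\eta d'u(z)$ and
$z/8-\eta c'u(z)$, which lie in $(-1,1)$. Fix such an $\eta$.

For any coordinate vector $e_i$, the step with input $e_i+He_i$ has the strict
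solution $e_i$. Hence, for small $v$, the step with input $e_i+He_i+Hv$ has the
strict solution $\{1+(Hv)_i/H_{ii}\}e_i$. It follows that, for a sufficiently
small $\kappa>0$ and every $z=z_{s,j}$, these four steps are strict:
\[
\begin{array}{l|l}
\text{input}&\text{solution}\\ \hline
\kappa zh_0&v_1=0\\
zh_0&v_2=(u(z)',0,0)'\\
\bar e+H\bar e+\kappa H(v_2-8c_0ze)&v_3=\{1-4\kappa\tilde T(z)\}\bar e\\
e+He+H(v_3-\bar e)&v_4=\{1-2\kappa\tilde T(z)\}e .
\end{array}
\]
Furthermore, $(He-Hv_4)/(2\eta)=\kappa\tilde T(z)h_0$, which is the first input
of the same four steps with $\tilde T(z)$ in place of $z$.

The first residual is $\kappa zh_0$, we have $zHe=\eta zh_0$, and $Hv_i$ is the
$i$th input minus the $i$th residual. By induction, inputs two to four and the
next first input are therefore constant vectors plus scalar combinations of the
earlier residuals among these four steps. So $q$ repetitions form a cascade of
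length $4q$ with $a_{jl}=0$ for $j-l>4$, in which only $y_1=\kappa z_sh_0$
depends on $s$. Let $B$ consist of the first $m$ coordinates of the second step
in each repetition.

Apply Lemma \ref{cascade} to this cascade with a new small $\eps$. The matrix
$N^{-1}$ has the required zeros. Since $(I-A')e_1=e_1$, we have
$(I-A)^{-1}e_1=\eps Ne_1$. Thus $Y$ has the stated form with $h=\kappa\eps h_0$.
\end{proof}

It remains to let the tuning parameter move $z$, and to pass from regression to
the likelihood.

\begin{lem}\label{all}
Let $p=m+4q+3$. There are a positive definite $S$ and a set $B$ of $mq$ pairs
with the following property. For each $s\in\{-1,0,1\}^B$ there is $\lambda_s>0$
such that $\hat C_{\lambda_s}$ is strict, has signs $s$ on $B$, and has signs
independent of $s$ elsewhere. Its graph has treewidth at most $m+7$.
\end{lem}

\begin{proof}
Starting from Lemma \ref{line}, add one row:
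\[
H^+=\begin{pmatrix}H&\delta^2h\\ \delta^2h'&\delta^3\end{pmatrix},\qquad
Y^+=\begin{pmatrix}Y(3)\\ e_1'\end{pmatrix},\qquad
U^+=\begin{pmatrix}U(\mu)\\ \delta^{-2}(3-z_s)e_1'\end{pmatrix}.
\]
Here $U(\mu)$ solves (\ref{reg}) with $Y=Y(z_s)$, and $H^+$ is positive definite
for small $\delta>0$. The upper rows of $Y^+-H^+U^+N$ equal $Y(z_s)-HU(\mu)N$.
Its last row is
\[
e_1'-\delta^2h'U(\mu)N-\delta(3-z_s)e_1'N=e_1'+O(\delta),
\]
uniformly for $\mu\in[1/2,2]$. By the intermediate value theorem, there is
$\mu_s=1+O(\delta)$ at which the first entry of this row equals $\mu_s$. For
small $\delta$, $U^+$ is then the strict solution for $(H^+,N,Y^+,\mu_s)$. Its
upper rows have the signs of $U(1)$, and its last row has signs $(1,0,\dots,0)$.
Once $\delta$ is fixed, strictness allows us to perturb $H^+$ so that its
inverse has no zero entry, without changing any of these signs.

Let $\Gamma^0$ hold the off-diagonal signs of $N^{-1}$, with zero diagonal. For
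small $t>0$ put
\[
S=\begin{pmatrix}H^+&-tY^+\\ -t(Y^+)'&N-t\Gamma^0\end{pmatrix},\qquad
\lambda_s=t\mu_s .
\]
By (\ref{kkt}), $W=S+t\mu_s\Gamma$ with $\Gamma$ bounded. Inverting, we find
that the blocks of $\hat C_{\lambda_s}$ satisfy, as $t\to0$,
\begin{align*}
\hat C_{11}&=(H^+)^{-1}+O(t),\\
\hat C_{12}&=t(H^+)^{-1}(Y^+-\mu_s\Gamma_{12})N^{-1}+O(t^2),\\
\hat C_{22}&=N^{-1}-tN^{-1}(\mu_s\Gamma_{22}-\Gamma^0)N^{-1}+O(t^2).
\end{align*}
The first block has fixed nonzero signs. Every limit point of
$(\hat C_{12}/t,\mu_s\Gamma_{12})$ satisfies the optimality conditions of
(\ref{reg}) for $(H^+,N,Y^+,\mu_s)$. So for small $t$, the block $\hat C_{12}$ is
strict with the signs found above.

In the last block, $\Gamma_{22}=\Gamma^0$ on the support of $N^{-1}$ for small
$t$. Let $V$ be a limit point of $\mu_s\Gamma_{22}-\Gamma^0$, and let
$E=-N^{-1}VN^{-1}$. On that support $|V_{jl}|\le|\mu_s-1|$. Off the support,
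$E_{jl}$ is the corresponding limit of $(\hat C_{22})_{jl}/t$, so
$V_{jl}E_{jl}\ge0$. Therefore
\[
\tr(VN^{-1}VN^{-1})=-\sum_{j,l}V_{jl}E_{jl}\le|\mu_s-1|\sum_{j,l}|E_{jl}|.
\]
It follows that $\max|V_{jl}|\le K_N|\mu_s-1|$, where $K_N$ depends only on $N$.
Since $N$ was fixed before $\delta$, we may assume that this is less than
$\mu_s/2$. Then for small $t$ the block $\hat C_{22}$ is strict, with the signs
of $N^{-1}$.

Removing the first $m+3$ vertices leaves a graph of bandwidth at most four,
whose treewidth is at most four. So the treewidth of the whole graph is at most
$m+7$.
\end{proof}

Let $\nu^*(p,k)$ be the largest value of $\nu(\Omega_0)$ for the LASSO, over all
$S$ and all graphs $G_T$ with $p$ vertices and treewidth at most $k$.

\begin{thm}\label{main}
We have $\nu^*(p,1)=1+\binom{p-1}2$. There are absolute constants $c_1,K_0>0$
such that
\[
2^{c_1pk}\le\nu^*(p,k)\le2^{K_0pk}\qquad\text{for all }3\le k<p.
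\]
The largest possible number of maximal intervals of constant sign pattern on a
graphical LASSO path lies between $3^{p^2/16-O(p)}$ and $2^{O(p^2)}$.
\end{thm}

\begin{proof}
The upper bounds on $\nu^*$ are Lemmas \ref{forest} and \ref{upper}. Model 2 in
Section 3 attains the first of them, and in particular $\nu^*(p,k)\ge2$ for
$p\ge3$. Together with Theorem \ref{signed}, this gives the lower bound for
$3\le k\le13$.

For $k\ge14$, apply Lemma \ref{all} with $m=\lfloor k/2\rfloor\le k-7$ and
$q=\lfloor(p-m-3)/4\rfloor\ge1$, adding isolated vertices if necessary. Then $mq$
is at least a constant multiple of $pk$. The $2^{mq}$ patterns without zeros on
$B$ share one graph, which we take as $G_T$. By (\ref{sum}),
$\nu(\Omega_0)\ge2^{mq}$.

For the whole path, Lemma \ref{all} with $m=\lfloor p/2\rfloor$ and the same
formula for $q$ gives $3^{mq}$ distinct patterns. The upper bound follows by
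summing Lemma \ref{upper} over all graphs.
\end{proof}

The lower bounds hold on open sets of matrices $S$, so they occur with positive
probability whenever $n>p$. They also pass to the global minimizer of the SCAD
objective after a change of units. The SCAD penalty (Fan and Li, 2001) equals
$\lambda|c|$ for $|c|\le\lambda$ and is at least $\lambda^2$ otherwise. Replace
$(S,\lambda,C)$ by $(\tau S,\tau\lambda,C/\tau)$. The likelihood term changes
only by a constant, and it is bounded below when $S$ is positive definite. The
penalty becomes $\lambda|c|$ for $|c|\le\tau^2\lambda$, and at least
$\tau^2\lambda^2$ otherwise. So for large $\tau$, the SCAD and LASSO minimizers
coincide on any given compact range of $\lambda>0$.

\subsection{A Shrinking Search Region}

Gao, Pu, Wu and Xu (2009) assumed that $\lambda_{\max}\to0$. For a fixed model
this assumption restores the simple picture, with no condition on $\Sigma$.

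\begin{thm}\label{shrink}
Fix $p$ and $\Sigma$, and let $\lambda_{\max}\to0$ as $n\to\infty$. For the
LASSO, and for the adaptive LASSO with a consistent initial estimate,
$\Omega_0\cap(0,\lambda_{\max}]$ is an interval, possibly empty, with
probability tending to one.
\end{thm}

\begin{proof}
All statements below hold with probability tending to one. The weights on the
true edges converge to finite limits. So for every $\sigma$ with graph $G_T$,
$W^\sigma(\lambda)$ exists and is close to $\Sigma$, uniformly in
$\lambda\le\lambda_{\max}$. Only the pattern $\sigma$ of $C_0$ can then satisfy
the sign condition in Lemma \ref{char}, and it does. It remains to show that, for
each non-edge and each choice of sign, the set where
\[
g(\lambda)=\lambda w_{ij}\pm\{W^\sigma_{ij}(\lambda)-S_{ij}\}\ge0
\]
is an interval. For the adaptive LASSO, $w_{ij}\to\infty$ in probability while
the derivative of $W^\sigma_{ij}$ stays bounded, so $g$ is increasing.

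For the LASSO write $g=g_0+r$, where $g_0$ is the same function at $S=\Sigma$.
Then $g_0$ is analytic, $g_0(0)=0$, and $\sup|r'|=O_p(n^{-1/2})$ on
$[0,\lambda_{\max}]$. The derivative of $r(0)$ in $S_{ij}$ is $\mp1$, and
$\sqrt n(S-\Sigma)$ has a nonsingular normal limit on the symmetric matrices. So
$\sqrt n\,r(0)$ has a nondegenerate centered normal limit. Hence
$|r(0)|>4\lambda_{\max}\sup|r'|$, and $|r|\ge\frac34|r(0)|$ throughout
$[0,\lambda_{\max}]$.

If $g_0\equiv0$, then $g$ has no zero. Otherwise
$g_0(\lambda)\sim c\lambda^d$ with $c\ne0$ and $d\ge1$. For small $\lambda>0$,
$g_0'$ then has the sign of $c$, and $|g_0'|\ge|g_0|/(2\lambda)$. At a zero of
$g$ we have $|g_0|=|r|$, so
\[
|g_0'|\ge\frac{3|r(0)|}{8\lambda_{\max}}>\sup|r'|.
\]
Thus $g'$ has the sign of $c$ at every zero of $g$. There is therefore at most
one zero, and $\{g\ge0\}$ is an interval.
\end{proof}

\section{Examples}

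We illustrate the results with two trees under the LASSO penalty. In both,
$\Omega_0$ can be read off from the proof of Lemma \ref{forest}.

\begin{itemize}
\item Model 1. Take a stationary first-order autoregression on three variables,
with unit variances and correlation $\rho\in(1/2,1)$. When $S_{12},S_{23}>0$,
the set $\Omega_0$ consists of the $\lambda\in(0,\min\{S_{12},S_{23}\})$ with
$0\le g(\lambda)\le2\lambda$, where
\[
g(\lambda)=(S_{12}-\lambda)(S_{23}-\lambda)/S_{22}-S_{13}+\lambda.
\]
This quadratic converges to $\lambda\{\lambda-(2\rho-1)\}$, and
$0<2\rho-1<\rho$. Let $S$ be close to $\Sigma$. If $g(0)>0$, then $g$ has two
positive roots. Both belong to $\Omega_0$, and the points between them do not.
If $g(0)<0$, then $\Omega_0$ is one interval. Since $\sqrt n\,g(0)$ has a
nondegenerate centered normal limit, $\Pr\{\nu(\Omega_0)=2\}\to1/2$.

\item Model 2. Take the star with center $0$ and leaves $1,\dots,p-1$. For a
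small $\delta>0$, let $S$ have unit diagonal and, for distinct leaves $i,j$,
\[
S_{0i}=\tfrac12+2^i\delta,\qquad
S_{ij}=S_{0i}S_{0j}-\lambda_{ij}^2+\delta^2/16,\qquad
\lambda_{ij}=(2^{i-1}+2^{j-1})\delta.
\]
This matrix is positive definite at $\delta=0$, and hence for small $\delta$.
Since $W^\sigma_{ij}=(S_{0i}-\lambda)(S_{0j}-\lambda)$, the condition for
$(i,j)$ is
\[
0\le(\lambda-\lambda_{ij})^2-\delta^2/16\le2\lambda.
\]
The right inequality holds on $[\delta,1/2]$ once $\lambda_{ij}^2\le\delta$. The
left one removes the open interval of radius $\delta/4$ about $\lambda_{ij}$. The
$\lambda_{ij}$ are distinct integer multiples of $\delta$, at least $3\delta$. So
for small $\delta$ these $\binom{p-1}2$ intervals have disjoint closures inside
$(\delta,1/2)$, and $\nu(\Omega_0)=1+\binom{p-1}2$.
\end{itemize}

Model 1 shows that a disconnected $\Omega_0$ needs no fine adjustment of the
parameters. It also shows that the assumption $\lambda_{\max}\to0$ cannot be
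dropped from Theorem \ref{shrink}.

\section{Conclusion}

The set that a tuning parameter selector aims at need not be an interval. The
number of returns to the true graph with the correct signs is at most quadratic
for forests and polynomial for decomposable graphs, but it can be exponential at
treewidth three. Without the restriction on signs, the worst case is
$2^{\Theta(pk)}$ at every treewidth $k\ge3$.

The exponential examples rely on widely separated scales, and we make no claim
that they are visible at practical sample sizes. Three cases remain open: graphs
of treewidth two, the order of the exponent for a single sign pattern when the
treewidth is unbounded, and lower bounds for the adaptive LASSO with weights
computed from $S^{-1}$.

\section*{References}
\begin{description}\small

\item Dempster, A. P. (1972). Covariance selection. \emph{Biometrics}
\textbf{28}, 157--175.

\item Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the adaptive
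LASSO and SCAD penalties. \emph{Ann. Appl. Statist.} \textbf{3}, 521--541.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}
\textbf{96}, 1348--1360.

\item Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding:
equivalence and closed-form solutions. \emph{J. Mach. Learn. Res.}
\textbf{20}(10), 1--44.

\item Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria
for Gaussian graphical models. \emph{Adv. Neural Inf. Process. Syst.}
\textbf{23}, 604--612.

\item Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse
covariance estimation with the graphical lasso. \emph{Biostatistics}
\textbf{9}, 432--441.

\item Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2009). Tuning parameter selection
for penalized likelihood estimation of inverse covariance matrix.
arXiv:0909.0934.

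\item Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2012). Tuning parameter selection
for penalized likelihood estimation of Gaussian graphical model.
\emph{Statist. Sinica} \textbf{22}, 1123--1146.

\item Grone, R., Johnson, C. R., S\'a, E. M. and Wolkowicz, H. (1984). Positive
definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}
\textbf{58}, 109--124.

\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford: Clarendon Press.

\item Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso
regularization path. \emph{Proc. 29th International Conference on Machine
Learning}.

\item Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into
connected components for large-scale graphical lasso. \emph{J. Mach. Learn.
Res.} \textbf{13}, 781--794.

\item Milnor, J. (1964). On the Betti numbers of real varieties. \emph{Proc.
Amer. Math. Soc.} \textbf{15}, 275--280.

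\item Pataki, G. and Touzov, A. (2024). How do exponential size solutions arise
in semidefinite programming? \emph{SIAM J. Optim.} \textbf{34}, 977--1005.

\item Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011).
High-dimensional covariance estimation by minimizing $\ell_1$-penalized
log-determinant divergence. \emph{Electron. J. Statist.} \textbf{5}, 935--980.

\item Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{Proc.
29th Conference on Learning Theory}, 1517--1539.

\item Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for
the smoothly clipped absolute deviation method. \emph{Biometrika} \textbf{94},
553--568.

\item Yuan, M. and Lin, Y. (2007). Model selection and estimation in the
Gaussian graphical model. \emph{Biometrika} \textbf{94}, 19--35.

\end{description}
\end{document}
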